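# Does Adversarial Training of ReLU Networks Minimize Anything?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper derives the weight gradient that a multi-step attack delivers to a ReLU network when gating states change, and proves that $\ell_2$ and $\ell_\infty$ adversarial training is, in general, not a descent method for any function. Worst-case perturbations often lie on gate boundaries, where the attack keeps switching gates. We compute the switching frequencies and show that normalizing the attack step makes them wrong. The resulting bias survives when the worst-case perturbation is unique, the attack converges to it, and the learning rate is infinitesimal. Our main theorem shows that this bias is universal: by choosing the training set, one can make adversarial training of a two-neuron network follow any inward-pointing vector field on a ball, to any accuracy and for all time. Training can therefore be periodic or chaotic. It can also trace any prescribed learning curve, including a fall in robust accuracy from 100% to 1%. Conversely, removing the normalization restores convergence for every ReLU network on which the attack is exact.

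## 1 Introduction

Adversarial training [2] replaces each training sample by the output of an attack and then takes a gradient step. Its standard justification is Danskin's theorem [3]: if the attack finds the worst-case perturbation, the step should descend the robust loss. Difficulties in training are therefore usually blamed on weak attacks, on ties between worst-case perturbations, or on a learning rate too large for the landscape.

Cheng et al. [1] asked why adversarial training is difficult for ReLU networks in particular. They derived an analytic approximation of the multi-step attack and argued that adversarial training oscillates more readily than vanilla training. Their analysis freezes the gating states, and treats the $\ell_2$ and $\ell_\infty$ attacks as rescalings of the plain gradient attack.

We show that these two omitted effects, taken together, invalidate the standard justification. We work in the setting most favorable to adversarial training, with infinitely many infinitesimal attack steps, and reach three conclusions.

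(1) An attack that settles on a gate boundary opens the gate with a definite frequency. For the plain attack, this frequency is exactly the multiplier in the gradient of the robust loss. For the $\ell_2$ and $\ell_\infty$ attacks it generally is not (Theorems 1 and 2).

(2) With these two attacks, training can point in the direction of steepest *ascent* (Theorem 3), simulate an arbitrary dynamical system forever (Theorem 4, our main result), and produce any learning curve (Theorem 5). All of this occurs on open sets of parameters, with an attack that converges to the unique worst case from every starting point.

(3) With an exact plain attack, the robust loss of every ReLU network converges along bounded training runs. For the $\ell_2$ attack, a change of stopping rule achieves the same (Theorem 6).

## 2 Related work

Convergence of adversarial training has been proved under smoothness and local strong concavity [7], and for very wide networks near initialization [8]. Liu et al. [9] related its difficulty to curvature and scattered gradients. Feng and Paudice [10] proved that, with a constant learning rate, the robust loss of a linear model can increase infinitely often. Their update is a true subgradient, so those increases come from discretization.

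The closest negative result is due to Latorre et al. [4], who showed that a worst-case perturbation can give an ascent direction when the maximizer is not unique. For smooth losses, this failure is confined to the null set of parameters at which the robust loss is not differentiable. In our results the maximizer is unique and the robust loss is smooth.

Pauwels [5] observed that the envelope formula is too coarse for nonsmooth objectives. He proved convergence given an oracle for a joint subgradient whose component in the maximized variable vanishes. The proof of Theorem 6 adapts his argument and uses Davis et al. [6]. Our addition is to determine which attacks implement this oracle, and what the others do. The averaging behind Theorem 1 is familiar from sliding modes [11] and from oscillation compensation in subgradient methods [12]. Sign steps are known to fail on some convex problems [13], whereas our attacks succeed.

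Cycles are known in min-max games whose players move at comparable speeds [14], and replicator dynamics can approximate arbitrary flows [15]. Here the maximizing player is always at its exact best response. Our construction borrows the idea of simulating a flow by a recurrent network [16], with training samples playing the role of neurons.

## 3 Explaining gate switching and its effect on training

Let $z_\theta:\mathbb R^d\to\mathbb R$ be a ReLU network with biases, of any depth. For a sample $(x,y)$ with $y=\pm1$, define the margin $M(\theta,\delta)=y\,z_\theta(x+\delta)$ and the loss $L=\ell(M)$, where $\ell(M)=\log(1+e^{-M})$. Let $B$ be the closed $\ell_2$ or $\ell_\infty$ ball of radius $\epsilon$. The *robust margin* of a sample is $\min_BM$, and the *robust loss* of $N$ samples is
$$R(\theta)=\frac1N\sum_{i=1}^N\max_{\delta\in B}L_i(\theta,\delta).$$
Samples may be repeated. We write $|\cdot|$ for the Euclidean norm.

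A gating state $\Sigma$ declares each gate open or closed. Freezing it gives a smooth loss $L_\Sigma$, with input gradient $g_\Sigma=\nabla_\delta L_\Sigma$ and weight gradient $G_\Sigma=\nabla_\theta L_\Sigma$. Back-propagation returns these gradients for the current state. A gate whose pre-activation is zero may be set either way.

The attack starts anywhere in $B$ and iterates
$$\delta^{(t+1)}=\Pi_B\big(\delta^{(t)}+\alpha\,\varphi(g^{(t)})\big),$$
where $\Pi_B$ is the Euclidean projection. As in [1], we consider three attacks. The *plain attack* uses $\varphi(g)=g$, on either ball. The *$\ell_2$ attack* uses $\varphi(g)=g/|g|$, and the *$\ell_\infty$ attack* uses $\varphi(g)=\operatorname{sign}(g)$, each on its own ball. We set $\varphi(0)=0$.

Training performs $\theta\leftarrow\theta-\eta\,G^{(t)}$, averaged over samples, where $G^{(t)}$ is the weight gradient at the stopping step $t$. To exclude parity artifacts, we draw $t$ uniformly from $\{m,\dots,2m-1\}$ and write $\mathbb E$ for the expectation over $t$. For the $\ell_\infty$ attack we also cover the *usual protocol*, which starts uniformly at random in $B$ and takes exactly $m$ steps.

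### 3.1 Analysis of attacks on gate boundaries

Gate boundaries have measure zero, but maximization drives perturbations onto them.

**Proposition 1** (proved in Appendix A). *Let $z_\theta(x)=b+\sum_{j=1}^D a_j\operatorname{ReLU}(r_j)$, where $r_j=\langle w_j,x\rangle+b_j$, the $w_j$ are orthonormal, and all $a_j\ne0$. Let $B$ be the $\ell_2$ ball, with $\epsilon<|\operatorname{ReLU}(r)|$. At every local maximizer of $L$ on $B$, each neuron with $ya_j>0$ and $0<r_j<\epsilon|a_j|/|a|$ has pre-activation exactly zero.*

For example, take random signs $a_j$, zero biases, a standard Gaussian input, and $\epsilon=c\sqrt D$ with $0<c<1/\sqrt2$. As $D\to\infty$, the proposition applies to a fraction $\frac12\Pr(0<\mathcal N(0,1)<c)$ of all neurons.

By an *infinite-step limit* at $\theta$ we mean a sequence of attacks whose network parameters tend to $\theta$, with $\alpha\to0$, $\alpha m\to\infty$, and arbitrary starting points. The attack *settles* at $\delta^*$ if $\mathbb E|\delta^{(t)}-\delta^*|\to0$. It is *exact* if, in addition, $\delta^*$ maximizes $L(\theta,\cdot)$ on $B$. Let $N_B(\delta^*)$ denote the normal cone of $B$ at $\delta^*$.

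We also define the *corrected $\ell_2$ attack*. It has the same iterates as the $\ell_2$ attack, but stops at $t\in\{m,\dots,2m-1\}$ with probability proportional to $1/|g^{(t)}|$. If one of these gradients vanishes, it stops there.

**Theorem 1** (Balance of gating states; proved in Appendix B). *Suppose the attack settles at $\delta^*$, and the probability of stopping in each state $\Sigma$ tends to $p_\Sigma$. Then, with gradients evaluated at $(\theta,\delta^*)$,*
$$\mathbb E\,G^{(t)}\to\sum_\Sigma p_\Sigma G_\Sigma .$$
*Under uniform stopping, if $\varphi$ is continuous at each $g_\Sigma$ with $p_\Sigma>0$, then*
$$\sum_\Sigma p_\Sigma\,\varphi(g_\Sigma)\in N_B(\delta^*).\tag{1}$$
*For the plain attack and the corrected $\ell_2$ attack,*
$$\sum_\Sigma p_\Sigma\,g_\Sigma\in N_B(\delta^*).\tag{2}$$

These relations can be solved when at most one gate switches.

**Definition** (Regular samples). A sample is *regular* at $\theta$ if it is of one of the following two kinds.

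It is *flat* if no pre-activation vanishes on $x+B$, and $\nabla_\delta M$ is nonzero ($\ell_2$ ball) or has no zero entry ($\ell_\infty$ ball).

It is a *ridge sample* if exactly one pre-activation vanishes somewhere on $x+B$, and the following holds. Let $M_\sigma=c_\sigma+\langle h_\sigma,\delta\rangle$ be the margin with that gate closed ($\sigma=0$) or open ($\sigma=1$). Then $M=\max(M_0,M_1)$ on $B$, and for some $\lambda\in(0,1)$, with $h_\lambda=(1-\lambda)h_0+\lambda h_1$:

- ($\ell_2$ ball) The vectors $h_0,h_1$ are linearly independent, and $M_0=M_1$ at $\delta^*=-\epsilon h_\lambda/|h_\lambda|$.
- ($\ell_\infty$ ball) The vectors $h_0,h_1$ have no zero entries, their signs differ in exactly one coordinate $j$, and $h_{\lambda,j}=0$. Moreover, $M_0=M_1$ at a point $\delta^*$ with $|\delta^*_j|<\epsilon$ and $\delta^*_i=-\epsilon\operatorname{sign}h_{0,i}$ for $i\ne j$.

**Theorem 2** (Analytic solution; proved in Appendix C). *Regularity is an open condition in $(\theta,x)$. A regular sample has a unique worst-case perturbation $\delta^*$, and all three attacks are exact in every infinite-step limit. For a flat sample, $\mathbb E\,G^{(t)}\to\nabla_\theta\max_BL$. For a ridge sample,*
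$$\nabla_\theta\max_BL=(1-\lambda)G_0+\lambda G_1,\qquad \mathbb E\,G^{(t)}\to(1-p)G_0+pG_1,$$
*where*
$$p=\begin{cases}\lambda&\text{for the plain attack},\\[2pt] \dfrac{\lambda|h_1|}{\lambda|h_1|+(1-\lambda)|h_0|}&\text{for the $\ell_2$ attack},\\[8pt] 1/2&\text{for the $\ell_\infty$ attack}.\end{cases}$$
*The quantities $\delta^*,\lambda,p$ are smooth in $(\theta,x)$. The $\ell_\infty$ formula also holds under the usual protocol, in expectation over the starting point, provided $M_0-M_1$ has no zero on the faces $\delta_j=\pm\epsilon$.*

We draw two conclusions.

**(C. 1)** Finding the worst-case perturbation does not suffice to find the gradient. Two attacks that converge to the same $\delta^*$ can train the network differently.

**(C. 2)** The $\ell_2$ attack over-represents the state with the larger input gradient. The $\ell_\infty$ attack ignores the multiplier $\lambda$ altogether.

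### 3.2 Explaining the oscillation of adversarial training

Where all samples are regular, let $F(\theta)$ be minus the sample average of the limits of $\mathbb E\,G^{(t)}$ in Theorem 2. We call $d\theta/ds=F(\theta)$ the *training flow*. It is adversarial training with an exact attack and an infinitesimal learning rate. For the plain attack, $F=-\nabla R$. Throughout this subsection, fix either the $\ell_2$ attack or the $\ell_\infty$ attack.

We first show that descent can fail at any depth and width.

**Theorem 3** (Steepest ascent; proved in Appendix D). *Fix a ReLU network and parameters $\theta$. Suppose exactly one pre-activation vanishes at some input $x^\circ$, and the two input gradients of $z_\theta$, with that gate closed and open, satisfy the following condition.*

- *($\ell_2$) They are linearly independent and have different norms.*
- *($\ell_\infty$) They have no zero entries, differ in sign in exactly one coordinate, and have different absolute values in that coordinate.*

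*Then, for every sufficiently small $\epsilon$ and every $\tau>0$, there is a training set with at most five distinct samples, all regular and within $O(\epsilon)$ of $x^\circ$, such that $\cos\angle(F,\nabla R)>1-\tau$ near $\theta$.*

The $\ell_2$ hypothesis holds for almost every one-hidden-layer network with $d\ge2$ and at least two neurons: take a generic point on the boundary of one gate at which another gate is open.

For the long-run behavior, two neurons suffice. Consider
$$z_\theta(x)=b+a_0\operatorname{ReLU}(\langle w_0,x\rangle+b_0)+a_1\operatorname{ReLU}(\langle w_1,x\rangle+b_1),\tag{3}$$
with all parameters trained. A *readout* $U(\theta)\in\mathbb R^k$ is an affine function of the effective weights $(a_0w_0,a_1w_1)$.

**Theorem 4** (Universality; proved in Appendix E). *Let $\epsilon,\tau>0$ and $k\ge1$. Let $V$ be any continuous vector field on the closed unit ball of $\mathbb R^k$ with $\langle V(U),U\rangle<0$ for $|U|=1$. For the network (3), there are a finite training set in $\mathbb R^{2k+2}$, a readout $U$, a constant $\Lambda>0$, and a bounded open set $\Omega$ of parameters, which $U$ maps onto the open unit ball, with the following properties.*

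*(a) The balls $x_i+B$ with different labels are disjoint. On $\overline\Omega$ every sample is regular, so its worst case is unique and the attack is exact.*

*(b) Every solution of the training flow that starts in $\Omega$ remains in $\Omega$ and satisfies*
$$\Big|\frac1\Lambda\frac{dU}{ds}-V(U)\Big|<\tau\qquad\text{for all }s\ge0.\tag{4}$$

*(c) For each $\theta_0\in\Omega$ there is $\zeta>0$ with the following property. Run discrete training from $\theta_0$, with full batches or independent uniform mini-batches, and with*
$$\alpha\le\zeta,\qquad \alpha m\ge1/\zeta,\qquad \sum_n\eta_n^2\le\zeta,\qquad \sum_n\eta_n=\infty .$$
*With probability at least $1-\tau$, there is a Lipschitz curve $\hat U$ in the unit ball that satisfies (4) almost everywhere, with $|U(\theta_n)-\hat U(\sum_{i<n}\eta_i)|\le\tau$ for all $n$. For the $\ell_\infty$ attack, this also holds under the usual protocol.*

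*These properties persist under small perturbations of the training inputs.*

The theorem extends to larger widths by adding neurons that are closed on every ball $x_i+B$, since such neurons never move.

**Corollary 1** (Cycles and chaos; proved in Appendix F).

*(a) For some training set in $\mathbb R^6$, the training flow of (3) has a nonconstant periodic orbit, and the readout winds around an annulus forever from an open set of initializations. In particular, no function of $\theta$ strictly decreases along all nonconstant trajectories.*

*(b) For some training set in $\mathbb R^8$, there are two disjoint compact subsets $Q_0,Q_1$ of a cross-section of the readout space such that, for every binary sequence $(i_n)$, some trajectory makes its $n$-th crossing in $Q_{i_n}$ for all $n$.*

The same mechanism controls the quantities that are monitored during training.

**Theorem 5** (Every learning curve occurs; proved in Appendix G). *Let $\gamma:[0,1]\to\mathbb R$ be continuous, and let $\epsilon,\tau>0$. There are a training set in $\mathbb R^6$, a time $T$, and a nonempty open set of initializations of (3) such that, along the training flow and for all $s\in[0,T]$:*

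- *all samples are regular;*
- *a fixed set containing at least a fraction $1-\tau$ of the samples, half from each class, has robust margins within $\tau$ of $\gamma(s/T)$;*
- *all other samples have positive robust margins.*

*Consequently, $|R(\theta(s))-\ell(\gamma(s/T))|\le\tau(2+\max|\gamma|)$.*

**(C. 3)** Adversarial training has a source of oscillation that no reduction of the learning rate and no increase in the number of attack steps can remove.

**(C. 4)** Training can start with 100% robust accuracy and an arbitrarily small robust loss, fall below 1% robust accuracy, recover, and repeat this any prescribed number of times.

### 3.3 Removing the oscillation

We return to arbitrary ReLU networks and arbitrary samples. Let $\mathcal D_i(\theta)$ be the set of vectors $\sum_\Sigma p_\Sigma G_\Sigma(\theta,\delta^*)$ for sample $i$, where $\delta^*$ is a worst-case perturbation and $p$ is a probability vector that satisfies (2) and is supported on states with $L_\Sigma=L$ at $(\theta,\delta^*)$. Put $\mathcal D=\frac1N\sum_i\operatorname{conv}\mathcal D_i$.

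**Theorem 6** (Convergence; proved in Appendix H).

*(a) $\mathcal D(\theta)=\{\nabla R(\theta)\}$ for almost every $\theta$. Every absolutely continuous solution of $\dot\theta\in-\mathcal D(\theta)$ satisfies $dR/ds=-|\dot\theta|^2$ almost everywhere.*

*(b) Run full-batch training with the plain attack or the corrected $\ell_2$ attack, with $\alpha_n\to0$, $\alpha_nm_n\to\infty$, $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$. Suppose that, almost surely, the iterates are bounded and every convergent subsequence has a further subsequence along which the attack is exact on all samples. Then, almost surely, $R(\theta_n)$ converges and every limit point $\bar\theta$ satisfies $0\in\mathcal D(\bar\theta)$.*

**(C. 5)** Given an exact attack, the failures in Section 3.2 require both gate switching and step normalization. On the $\ell_2$ ball, reweighting the stopping step removes them. On the $\ell_\infty$ ball, replacing sign steps by plain steps does so.

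## 4 A common view of earlier findings

- Madry et al. [2] set aside the nondifferentiability of ReLU networks on the ground that it occupies a null set. Proposition 1 shows that maximizers can typically lie in this set. Theorem 2 shows that this matters even when no iterate lands on it.

- Cheng et al. [1] attributed oscillation to the Hessian with respect to the weights, and found that normalization reduces the imbalance between samples. Flat samples, which satisfy their frozen-gate assumption, give $F=-\nabla R$. Our oscillation is thus a separate phenomenon: normalization introduces an imbalance between gating states.

- Wang et al. [7] bounded the convergence error in terms of the accuracy of the inner maximization, assuming smoothness. Theorems 3 and 4 show that inner accuracy alone guarantees neither descent nor convergence for ReLU networks.

- Xie et al. [18] observed that smooth activations improve adversarial training. Our analysis offers one possible reason. With a smooth activation and a unique maximizer, every exact attack returns the true gradient, however it is normalized.

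## 5 Conclusion and discussion

Even with an exact attack, $\ell_2$ and $\ell_\infty$ adversarial training of ReLU networks can follow arbitrary dynamics. The cause is an explicit error in the frequencies of gating states, and it can be corrected.

Theorems 4 and 5 are worst-case results. Their training sets are engineered and contain features of very different scales, and their initializations form an open set that need not be typical. For the $\ell_2$ attack we analyze a random stopping step, not a fixed last iterate. Theorem 6 assumes an exact attack, as the argument from Danskin's theorem does. We have run no experiments, and the size of the bias on standard benchmarks remains open.

# Appendix

Throughout, $\psi(M)=-\ell'(M)=1/(1+e^M)$.

## A Proof of Proposition 1

At a local maximizer $\delta^*$, Clarke's optimality condition and sum rule give
$$\sum_jya_j\lambda_jw_j+\nu\delta^*=0 .$$
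Here $\nu\ge0$, and $\nu=0$ unless $|\delta^*|=\epsilon$. Each $\lambda_j\in[0,1]$ equals $1$ if the $j$-th pre-activation at $x+\delta^*$ is positive, and $0$ if it is negative.

If $\nu=0$, all $\lambda_j$ vanish, so no pre-activation is positive. Bessel's inequality then gives $|\delta^*|\ge|\operatorname{ReLU}(r)|>\epsilon$, which is impossible. Hence $\nu>0$ and $\nu\epsilon\le|a|$.

For a neuron as in the statement, the pre-activation equals $r_j-|a_j|\lambda_j/\nu$. This is negative if $\lambda_j=1$ and positive if $\lambda_j=0$. It can therefore be neither positive nor negative. ∎

## B Proof of Theorem 1

Fix $\delta'\in B$ and write $\varphi_t=\varphi(g^{(t)})$. Since the projection is nonexpansive,
$$|\delta^{(t+1)}-\delta'|^2\le|\delta^{(t)}-\delta'|^2-2\alpha\langle\varphi_t,\delta'-\delta^{(t)}\rangle+\alpha^2|\varphi_t|^2 .$$
The $\varphi_t$ are uniformly bounded, so summation gives
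$$\frac1m\sum_{t=m}^{2m-1}\langle\varphi_t,\delta'-\delta^{(t)}\rangle\le\frac{(\operatorname{diam}B)^2}{2\alpha m}+O(\alpha)\to0,\tag{5}$$
uniformly in $\delta'$.

There are finitely many states, each $g_\Sigma$ and $G_\Sigma$ is continuous, and the stopped iterate tends to $\delta^*$ in probability. Splitting the expectation by state therefore gives the limit of $\mathbb E\,G^{(t)}$. Splitting (5) in the same way gives $\langle\sum p_\Sigma\varphi(g_\Sigma),\delta'-\delta^*\rangle\le0$ for all $\delta'\in B$. This is (1), and for the plain attack it is also (2).

For the corrected attack, divide (5) by $\frac1m\sum_t1/|g^{(t)}|$, which is bounded away from zero. We obtain $\mathbb E\langle g^{(t)},\delta'-\delta^{(t)}\rangle\le o(1)$, an inequality that is trivial if the attack stops at a zero gradient. Splitting by state gives (2). ∎

By continuity, every state with $p_\Sigma>0$ satisfies $L_\Sigma=L$ at $(\theta,\delta^*)$. We use this in Appendix H.

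## C Proof of Theorem 2

We treat ridge samples. The flat case is the same argument with one affine piece.

*Uniqueness.* Let $M_\lambda=(1-\lambda)M_0+\lambda M_1$. Then $M\ge M_\lambda$, with equality at $\delta^*$. On the $\ell_2$ ball, $\delta^*$ is the unique minimizer of $M_\lambda$. On the $\ell_\infty$ ball, the minimizers of $M_\lambda$ form the edge through $\delta^*$ in direction $j$, and on this edge $M$ is V-shaped with its minimum at $\delta^*$. So $\delta^*$ is the unique minimizer of $M$.

*Openness and smoothness.* The difference $M_1-M_0$ is a nonzero constant times the switching pre-activation. The condition $M=\max(M_0,M_1)$ says that this constant is positive, which is an open condition.

On the $\ell_2$ ball, the equation $M_0(\delta^*)=M_1(\delta^*)$ says that $\lambda$ is a critical point of $(1-\lambda)c_0+\lambda c_1-\epsilon|h_\lambda|$. By linear independence, this function has a negative second derivative, so the implicit function theorem applies. On the $\ell_\infty$ ball, $\lambda$ and $\delta_j^*$ solve linear equations with coefficient $h_{1,j}-h_{0,j}\ne0$.

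*The true gradient.* For both values of $\sigma$, we have $\min_BM=M_\sigma(\theta,\delta^*(\theta))$. Differentiate, and average with weights $1-\lambda$ and $\lambda$. The term $\langle h_\lambda,d\delta^*\rangle$ vanishes, because $h_\lambda$ is normal to the sphere or edge on which $\delta^*$ moves. Multiplying by $\ell'$ gives $(1-\lambda)G_0+\lambda G_1$.

*Exactness.* For the plain and $\ell_2$ attacks, $\varphi_t=-r_th^{(t)}$, where $r_t$ is bounded below by a positive constant and $h^{(t)}$ is a subgradient of the convex function $M$. Apply (5) with $\delta'$ equal to the minimizer of $M$. This gives $\mathbb E\,M(\delta^{(t)})-\min_BM\to0$. The margins converge uniformly as the parameters tend to $\theta$, so uniqueness and compactness imply $\mathbb E|\delta^{(t)}-\delta^*|\to0$.

For the $\ell_\infty$ attack, each coordinate $i\ne j$ moves in a fixed direction and reaches $\delta_i^*$ within $\lceil2\epsilon/\alpha\rceil$ steps. Coordinate $j$ then moves toward the bottom of the V. After $\lceil2\epsilon/\alpha\rceil$ further steps, it stays within $\alpha$ of it.

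*Frequencies.* Let $p$ be any subsequential limit of the probability that the gate is open, and apply (1).

- For the plain attack, $(1-p)h_0+ph_1$ is parallel to $h_\lambda$ ($\ell_2$ ball) or has zero $j$-th entry ($\ell_\infty$ ball). Hence $p=\lambda$.
- For the $\ell_2$ attack, $(1-p)h_0/|h_0|+ph_1/|h_1|$ is parallel to $h_\lambda$. Linear independence gives the stated formula.
- For the $\ell_\infty$ attack, the $j$-th entry of (1) reads $(1-p)-p=0$.

In each case the limit point is unique, so the whole sequence converges.

*The usual protocol.* By assumption, the gating state is constant near each face $\delta_j=\pm\epsilon$. It agrees with the state at the corresponding end of the V-shaped edge, so the step in coordinate $j$ points inward there. For small $\alpha$, this coordinate is therefore never clipped, and
$$\delta_j^{(m)}\equiv\delta_j^{(0)}+m\alpha\pmod{2\alpha}.$$
Also, $\delta^{(m)}_j$ is within $\alpha$ of the bottom of the V. Up to a null set, the gate is thus open exactly when $\delta_j^{(0)}$ lies in a $2\alpha$-periodic union of intervals of length $\alpha$. This event has probability $1/2+O(\alpha/\epsilon)$. ∎

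An infinite-step limit allows the parameters to vary. Hence the convergence in Theorem 2 is uniform on compact sets of parameters at which the sample is regular.

## D Proof of Theorem 3

Let $J_\sigma(x)$ be the weight gradient of $z_\theta(x)$ with the switching gate frozen to $\sigma$ and the other gates frozen as at $x^\circ$. It is affine in $x$. Put $\Delta=J_1(x^\circ)-J_0(x^\circ)$. The entry of $\Delta$ for the bias of the switching neuron is that neuron's effective output weight. It is nonzero because the two input gradients differ. Let $y$ be its sign, so that $yz_\theta$ is convex near $x^\circ$.

Place a sample with label $y$ at $x^\circ-\delta^*$, where $\delta^*$ is as in the definition of a ridge sample. For the $\ell_2$ ball choose $\lambda=1/2$, and for the $\ell_\infty$ ball choose $\delta^*_j=0$. For small $\epsilon$ this is a ridge sample, and the hypotheses give $p\ne\lambda$. With $c=y\,\ell'(yz_\theta(x^\circ))\ne0$, it contributes $c(J_0(x^\circ)+\lambda\Delta)$ to $\nabla R$ and $c(J_0(x^\circ)+p\Delta)$ to $-F$.

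Let $e_\sigma$ be normal to the gate boundary, pointing into side $\sigma$, with length $2\operatorname{diam}B$. Then
$$J_\sigma(x^\circ)=2J_\sigma(x^\circ+e_\sigma)-J_\sigma(x^\circ+2e_\sigma).$$
For either label, each of the four points $x^\circ+e_\sigma$, $x^\circ+2e_\sigma$ is the worst-case input of a flat sample. By choosing its label and a nonnegative weight, we can make that sample contribute any real multiple of $J_\sigma$ at that point, to both $\nabla R$ and $-F$.

Choose these four contributions to sum to $-c\big(J_0(x^\circ)+\frac{\lambda+p}2\Delta\big)$. Up to a positive normalization,
$$\nabla R=F=\tfrac12c(\lambda-p)\Delta\ne0 .$$
Approximate the weights by rationals and realize them by repeating samples. Continuity in $\theta$ finishes the proof. ∎

## E Proof of Theorem 4

We first design an idealized system in which each sample acts as one neuron of a recurrent network. We then realize this system in the weights attached to $2k$ large input features. Finally, we add samples that hold the remaining parameters in place.

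Decrease $\tau$ so that $\langle V(U),U\rangle<-\tau$ on the unit sphere.

### E.1 The idealized system

Let $u=(u_0,u_1)$, where $u_j=(u_j',u_j'')\in\mathbb R^k\times\mathbb R^k$. Define
$$U=\tfrac12(u_0'+u_1''),\qquad u^\perp=u-(U,0,0,U).$$
Thus $u^\perp$ is the component of $u$ orthogonal to the subspace $\{(U,0,0,U)\}$.

An *instruction* consists of $X=(X',X'')\in\mathbb R^{2k}$, a number $c$, a label $y$, and pairs $\lambda=(\lambda_0,\lambda_1)$ and $p=(p_0,p_1)$. Its margin and its force are
$$M(u)=c+y\langle X,\lambda_0u_0+\lambda_1u_1\rangle,\qquad \psi(M(u))\,y\,(p_0X,p_1X).\tag{6}$$
We allow two kinds of instructions.

- A *flat* instruction has $y=\pm1$ and $\lambda=p\in\{(1,0),(0,1),(1,1)\}$.
- A *ridge* instruction has $y=1$, $\lambda=(1,\frac13)$ and $p=(1,\frac12)$.

**Lemma 1.** *There are $S\ge1$ and a finite list of instructions whose total force $H(u)$ has the following properties on*
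$$\mathcal C=\{u:|U|\le1,\ |u^\perp|\le1/(4S)\}.$$
*Under $\dot u=H(u)$,*
$$|\dot U-V(U)|<\tau\ \text{ on }\mathcal C,\qquad \langle\dot u,u^\perp\rangle<0\ \text{ where }|u^\perp|=1/(4S).\tag{7}$$
*Moreover, all margins are at least $1/2$ on $\mathcal C$.*

*Proof.* We use two groups of instructions.

*Drivers.* At $u^\perp=0$, a ridge instruction contributes $\psi(c+\langle X_{\rm in},U\rangle)X_{\rm out}$ to $\dot U$, where
$$X_{\rm in}=X'+\tfrac13X'',\qquad X_{\rm out}=\tfrac12\big(X'+\tfrac12X''\big).$$
Because $\frac13\ne\frac12$, the map $X\mapsto(X_{\rm in},X_{\rm out})$ is a bijection. This is the step that uses the bias of the attack. With $p=\lambda$, the two vectors would always be parallel.

The span of the functions $e^{-\langle A,U\rangle}$, $A\in\mathbb R^k$, is an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, some finite sum $\sum_ie^{-\langle A_i,U\rangle}E_i$ with $E_i\in\mathbb R^k$ is within $\tau/4$ of $V$ on the unit ball.

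As $c\to\infty$, $e^c\psi(c+q)\to e^{-q}$ locally uniformly in $q$. Take ridge instructions with $(X_{\rm in},X_{\rm out})=(A_i,e^cE_i)$ and a large common $c$. At $u^\perp=0$, they give $|\dot U-V(U)|<\tau/2$ and have margins at least $1$.

*Ties.* Let $e_1,\dots,e_k$ be the standard basis. For each $i$, consider the three pairs
$$\big(p,X\big)=\big((1,0),(0,e_i)\big),\quad\big((0,1),(e_i,0)\big),\quad\big((1,1),(e_i,-e_i)\big).$$
The resulting $3k$ vectors $n=(p_0X,p_1X)$ have norm at most $2$ and form a basis of the orthogonal complement of $\{(U,0,0,U)\}$. For each of them, add two flat instructions with $y=1$, $c=1$, and vectors $SX$ and $-SX$. Their joint force is
$$S\,[\psi(1+q)-\psi(1-q)]\,n,\qquad q=\langle n,Su^\perp\rangle .$$

This force does not affect $\dot U$. Its inner product with $u^\perp$ is $q[\psi(1+q)-\psi(1-q)]$, which is negative unless $q=0$. On the sphere $|Su^\perp|=1/4$, the sum of these inner products is therefore at most a negative constant independent of $S$. The drivers contribute only $O(1/S)$. For large $S$, this gives the second inequality in (7), and uniform continuity gives the first.

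Finally, $|q|\le1/2$ on $\mathcal C$, so the ties have margins at least $1/2$. For large $S$, so do the drivers. ∎

### E.2 Realizing instructions by samples

Write inputs as $x=(\xi,KX)$ with $\xi\in\mathbb R^2$ and $X\in\mathbb R^{2k}$. The scale $K$ will be chosen last. We work where $a_0,a_1>0$, and put
$$v_j=a_j(w_j,b_j),\qquad\kappa_j=a_j^2-|(w_j,b_j)|^2 .$$
Since $a_j^2=\frac12\big(\kappa_j+\sqrt{\kappa_j^2+4|v_j|^2}\big)$, the variables $(v_0,v_1,b,\kappa)$ are smooth coordinates wherever $v_0,v_1\ne0$.

Split $v_j$ into two parts. The vector $\omega_j\in\mathbb R^3$ holds the weights on $\xi$ and the bias. The remaining $2k$ weights are written as $(2\cdot\mathbf 1+u_j)/K$, where $\mathbf 1$ is the all-ones vector. This defines $u$, and hence the readout $U$. With $\omega=(\omega_0,\omega_1,b)$,
$$z_\theta(x)=b+\operatorname{ReLU}(Z_0)+\operatorname{ReLU}(Z_1),\qquad Z_j=\langle\omega_j,(\xi,1)\rangle+\langle2\cdot\mathbf 1+u_j,X\rangle .$$
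Fix the reference values
$$\omega_0^\circ=(-\rho,\rho,0),\qquad\omega_1^\circ=(3\rho,\rho,0),\qquad b^\circ=-\beta,\qquad\kappa_j^\circ=1-|\omega_j^\circ|^2,$$
where $\rho$ and then $\beta$ will be taken large.

We first study the *planar problem*, in which only $\xi$ is perturbed, within the two-dimensional ball. It does not depend on $K$.

For a ridge instruction, let $\delta^\circ=(0,-\epsilon)$. For a flat instruction, let $\delta^\circ$ be the worst-case planar perturbation at $\omega^\circ$ for label $y$, with the gates frozen to $p$. At $\omega^\circ$, the map $\xi\mapsto(Z_0,Z_1)$ is an affine bijection. We can therefore choose $\xi$ so that, at $u=0$, the values at $\xi+\delta^\circ$ are as follows.

| Instruction | $(Z_0,Z_1)$ |
|---|---|
| flat, $p=(1,0)$ | $(\beta+yc,\ -\beta)$ |
| flat, $p=(0,1)$ | $(-\beta,\ \beta+yc)$ |
| flat, $p=(1,1)$ | $(\beta/2+yc,\ \beta/2)$ |
| ridge | $(\beta+c,\ 0)$ |

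The sample that realizes the instruction is $((\xi,KX),y)$.

Over the ball and over $u\in\mathcal C$, the $Z_j$ vary by an amount independent of $\beta$. For large $\beta$, each flat instruction thus gives a flat planar sample whose robust margin is exactly the margin in (6).

For a ridge instruction, gate $0$ is open throughout the ball, and the margin is
$$c+\langle X,u_0\rangle+\rho(-\delta_1+\delta_2+\epsilon)+\operatorname{ReLU}\big(\langle X,u_1\rangle+\rho(3\delta_1+\delta_2+\epsilon)\big).$$
Here $h_0=\rho(-1,1)$ and $h_1=\rho(2,2)$. When $\langle X,u_1\rangle=0$, this is a ridge sample for both balls, with $\delta^*=(0,-\epsilon)$ and multiplier $1/3$. Since $|h_1|=2|h_0|$, Theorem 2 gives frequency $1/2$ for both attacks.

In general, put $q=\langle X,u_1\rangle/\rho$. By scaling and Theorem 2, for small $q$ the sample is still a ridge sample. Its frequency is $1/2+O(q)$, and its robust margin is
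$$c+\langle X,u_0\rangle+\rho\big(q/3+O(q^2)\big).$$
Both agree with (6) up to $O(1/\rho)$, uniformly on $\mathcal C$. Also, $|3\delta_1+\delta_2+\epsilon|\ge\epsilon$ on the faces $\delta_1=\pm\epsilon$, so for large $\rho$ the condition for the usual protocol holds.

For $\omega$ near $\omega^\circ$, let $H(u;\omega)=(H_0,H_1)$ be the total force in (6), computed with the true planar robust margins and frequencies. Fix $\rho$, and then $\beta$, so that all these planar samples are regular for $u\in\mathcal C$ and $H(\cdot\,;\omega^\circ)$ satisfies (7).

### E.3 Holding the other weights in place

We add twelve *anchor* samples with $X=0$. At $\omega^\circ$, the $\xi$-plane has three regions in which at least one gate is open. In each region choose a nondegenerate parallelogram. Require all vertices to be at distance more than $3\operatorname{diam}B$ from the gate boundaries, from each other, and from the $\xi$-parts of the earlier samples.

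Label the vertices $\xi_r$ of each parallelogram alternately by $y_r=\pm1$. For each vertex, take the flat planar sample whose worst-case input at $\omega^\circ$ is $\xi_r$, and give it weight $n_r=1/\psi(y_rz(\xi_r))$, computed at $\omega^\circ$. Let $\Phi(\omega)$ be the weighted sum of the planar robust losses of the anchors. It does not depend on $u$.

Since $\nabla_\omega z$ is affine in $\xi$ on each region,
$$\nabla\Phi(\omega^\circ)=-\sum_ry_r\nabla_\omega z(\xi_r)=0 .$$
Near $\omega^\circ$, each robust margin is a linear function of $\omega$ minus $\epsilon$ times a norm of a linear function. It is smooth and concave. Because $\ell$ is decreasing,
$$\nabla^2\Phi(\omega^\circ)\succeq\sum_rn_r\,\ell''(y_rz(\xi_r))\,\nabla_\omega z(\xi_r)\nabla_\omega z(\xi_r)^\top .$$
The right side is positive definite. Indeed, the twelve values $z(\xi_r)$ determine the affine functions $b+Z_0$, $b+Z_1$ and $b+Z_0+Z_1$, and these determine $\omega$.

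Hence, for small $r>0$, the local sublevel set $\mathcal W=\{\Phi\le\Phi(\omega^\circ)+r\}$ is compact and convex, and $\nabla\Phi\ne0$ on its boundary. All samples from Lemma 1 have label $+1$, so the spacing of the vertices makes balls with different labels disjoint.

### E.4 The full training flow

Give each instruction sample a weight $\mu>0$. In the coordinates $(u,\omega,\kappa)$, let $\Omega$ be the interior of
$$\mathcal C\times\mathcal W\times\{|\kappa-\kappa^\circ|\le r\}.$$
For small $r$, all planar samples are regular on $\overline\Omega$.

The full problem differs from the planar one only in that each margin gradient has $2k$ further entries, of size $O(1/K)$. All entries of $u\in\mathcal C$ have absolute value less than $2$. These further entries are therefore nonzero and have sign $y$ in every relevant gating state.

It follows that, for large $K$, all samples are regular on $\overline\Omega$. For the $\ell_2$ ball, the planar configuration padded with zeros is regular, and regularity is open. For the $\ell_\infty$ ball, the further coordinates of $\delta^*$ equal $-y\epsilon$, which shifts the affine pieces by $O(1/K)$. In both cases, the robust margins, the frequencies, and the $\xi$-parts of $\delta^*$ converge uniformly to their planar values. The face condition for the usual protocol also persists. This proves (a).

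Rescale time by the total weight of the samples. Let $p_{ij}$ be the frequency with which gate $j$ is open for sample $i$. With sample weights $n_i$ and robust margins $M_i$, put
$$f_j=\sum_in_i\,\psi(M_i)\,y_i\,p_{ij}\,(x_i+\delta_i^*,1).$$
The training flow is
$$(\dot w_j,\dot b_j)=a_jf_j,\qquad \dot a_j=\langle(w_j,b_j),f_j\rangle,\qquad \dot b=\sum_in_i\psi(M_i)y_i .$$
Therefore $\dot\kappa_j=0$, which is the balancedness law of [17], and
$$\dot v_j=a_j^2f_j+a_j^{-2}\langle v_j,f_j\rangle\,v_j .$$

Let $K\to\infty$ with $\mu$ fixed. The entries of $f_j$ belonging to the large features are $\mu K(H_j(u;\omega)+o(1))$. The other three entries are $-\nabla_{\omega_j}\Phi+O(\mu)+o(1)$. Thus $\langle v_j,f_j\rangle=-\langle\omega_j,\nabla_{\omega_j}\Phi\rangle+O(\mu)+o(1)$. Uniformly on $\overline\Omega$, we obtain
$$\dot u_j=\mu K^2\big(\bar a_j^2H_j(u;\omega)+o(1)\big),\qquad\dot\omega=-P\,\nabla\Phi(\omega)+O(\mu)+o(1).\tag{8}$$
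Here $\bar a_j^2=\frac12\big(\kappa_j+\sqrt{\kappa_j^2+4|\omega_j|^2}\big)$, which equals $1$ at $(\omega^\circ,\kappa^\circ)$. The matrix $P$ is block diagonal, with blocks $\bar a_j^2I+\bar a_j^{-2}\omega_j\omega_j^\top$ and $1$, so it is positive definite. The constant in $O(\mu)$ does not depend on $K$.

Make the remaining choices in the following order.

1. Take $r$ so small that the field $(\bar a_0^2H_0,\bar a_1^2H_1)$ satisfies (7) on $\overline\Omega$.
2. Take $\mu$ so small that $\langle\nabla\Phi,-P\nabla\Phi+O(\mu)\rangle<0$ wherever $\omega\in\partial\mathcal W$.
3. Take $K$ so large that these strict inequalities survive the $o(1)$ terms in (8).
4. Replace the weights by nearby rationals, and realize them by repeating samples.

Let $\Lambda$ be $\mu K^2$ divided by the total weight. The inequality in (4) then holds on $\overline\Omega$. The field $F$ points strictly inward on the three faces
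$$|U|=1,\qquad|u^\perp|=1/(4S),\qquad\omega\in\partial\mathcal W,\tag{9}$$
and it conserves $\kappa$. Hence $\Omega$ and $\overline\Omega$ are forward invariant. This proves (b).

All inequalities used are strict on compact sets, and $\kappa$ is conserved for any data. The conclusions therefore persist when the inputs are perturbed slightly.

### E.5 Discrete training

By compactness, there is $e>0$ such that any Lipschitz curve $\hat\theta$ in $\overline\Omega$ with $|\hat\theta'-F(\hat\theta)|\le e$ satisfies (4) almost everywhere, and cannot reach a face in (9) from inside.

Let $\Omega'$ be a compact neighborhood of $\overline\Omega$ on which all samples are regular and, for the $\ell_\infty$ ball, the face condition holds. While $\theta_n\in\Omega'$,
$$\theta_{n+1}=\theta_n+\eta_n\big(F(\theta_n)+e_n+\chi_n\big).$$
Here the $\chi_n$ are uniformly bounded martingale differences. By Theorem 2, $\sup_n|e_n|\to0$ as $\zeta\to0$, under either protocol.

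Let $Y_n=\sum_{i<n}\eta_i\chi_i$, stopped at the first exit from $\Omega'$. By Doob's inequality, $\sup_n|Y_n|\le\zeta^{1/4}$ with probability $1-O(\zeta^{1/2})$. We work on this event.

Put $s_n=\sum_{i<n}\eta_i$, and let $\hat\theta$ interpolate the points $\hat\theta(s_n)=\theta_n-Y_n$ linearly. Before the exit, on $[s_n,s_{n+1}]$ we have
$$\hat\theta'=F(\theta_n)+e_n,\qquad|\hat\theta-\theta_n|=O(\zeta^{1/4}).$$
So $|\hat\theta'-F(\hat\theta)|\le e$ for small $\zeta$, as long as $\hat\theta\in\overline\Omega$.

Every back-propagated gradient is orthogonal to $\nabla\kappa_j$, and $\kappa_j$ is quadratic. Hence $|\kappa(\theta_n)-\kappa(\theta_0)|=O(\sum\eta_i^2)=O(\zeta)$. For small $\zeta$, the curve $\hat\theta$ cannot reach the face $|\kappa-\kappa^\circ|=r$ either.

By induction on $n$, the curve $\hat\theta$ stays in $\Omega$ and $\theta_n$ stays in $\Omega'$. Taking $\hat U=U(\hat\theta)$ proves (c). ∎

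## F Proof of Corollary 1

(a) Take $k=2$. Choose $V$ to equal $\dot\varrho=\frac12-\varrho$, $\dot\vartheta=1$ in polar coordinates on the annulus $|\varrho-\frac12|\le\frac14$, and to point inward on the unit circle. For small $\tau$, (4) implies that a readout starting in the annulus stays there, and that its angle grows at rate at least $\Lambda/2$.

Consider the set of points of $\overline\Omega$ with $\kappa=\kappa^\circ$, $U_2=0$ and $|U_1-\frac12|\le\frac14$. It is compact and convex in the coordinates $(u,\omega)$. The flow is smooth and transverse to this section, so the first-return map is a continuous map of the set into itself. Brouwer's theorem gives a fixed point, and hence a nonconstant periodic orbit.

(b) Take $k=3$. Suspend Smale's horseshoe map $f$ in a solid torus inside the unit ball, with unit angular speed, and extend the resulting smooth field so that it points inward on the unit sphere.

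A cross-section of the torus contains a square $Q=[-1,1]^2$ and two disjoint closed vertical strips $Q_0,Q_1\subset Q$. We have $f(Q_i)\subset\mathbb R\times(-1,1)$, and $f$ sends the two vertical edges of $Q_i$ strictly beyond opposite vertical edges of $Q$.

By (4) and Gronwall's inequality, the readout after one turn of training is within $O(\tau)$ of $f(U)$, whatever the other coordinates are. Say that a path in $\Omega$ *crosses* $Q$ if its readout lies in $Q$ and joins the two vertical edges. For small $\tau$ and either $i$, every crossing path has a closed subpath, with readout in $Q_i$, whose image after one turn again crosses $Q$.

Start with any crossing path and apply this with $i_0,i_1,\dots$ in turn. We obtain nested nonempty compact subpaths of the original path. Any common point has the required itinerary. ∎

## G Proof of Theorem 5

By uniform approximation, we may assume that $\gamma$ is a polynomial. Take $k=2$ and $\Gamma>4\max_{[0,1]}|\gamma|$. Choose a smooth field $V$ that points inward on the unit circle and equals $(\frac12,\gamma'(2U_1)/\Gamma)$ for $|U|\le3/4$. It has the orbit $s\mapsto(s/2,\gamma(s)/\Gamma)$, for $s\in[0,1]$.

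By Gronwall's inequality, there is $\tau'>0$ such that any curve that starts within $\tau'$ of $(0,\gamma(0)/\Gamma)$ and satisfies $|\dot U-V(U)|<\tau'$ also satisfies
$$|\Gamma U_2(s)-\gamma(s)|\le\tau/2\qquad\text{on }[0,1].$$

Choose drivers as in Lemma 1, with tolerance $\tau'$. Add $W$ copies of each of two *probe* instructions, both with $c=0$:

- the ridge instruction with $(X_{\rm in},X_{\rm out})=(\Gamma e_2,-\Gamma e_2/2)$, whose label is $+1$;
- the flat instruction with $y=-1$, $p=(1,0)$ and $X=(-\Gamma e_2,0)$.

At $u^\perp=0$, both probes have margin $\Gamma U_2$, and their contributions to $\dot U$ cancel. The number of drivers is fixed, and there will be twelve ties. So we can choose $W$ such that the probes form at least a fraction $1-\tau$ of all instructions.

Now add the ties, choosing $S$ after $W$. For large $S$, the proof of Lemma 1 gives (7) with tolerance $\tau'$. The probe margins are then within $\tau/4$ of $\Gamma U_2$ on $\mathcal C$, and all other margins are at least $1/2$.

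Realize the instructions as in Appendix E.2, with unit weights and no anchors. Take $\rho$ and then $\beta$ large, take a small neighborhood $\mathcal O$ of $(\omega^\circ,\kappa^\circ)$, and take $K$ large. On $\mathcal C\times\mathcal O$, all samples are then regular, and their robust margins are within $\min(\tau,1)/4$ of the idealized ones.

Equation (8) holds with $\mu=1$ and $\Phi=0$. Put $\Lambda=K^2/N$. In the time variable $\Lambda s$, the variable $u$ obeys (7), while $\omega$ has speed $O(K^{-2})$ and $\kappa$ is constant.

Take $T=1/\Lambda$. Initialize $u$ in the interior of $\mathcal C$ with $U$ within $\tau'$ of $(0,\gamma(0)/\Gamma)$, and initialize $(\omega,\kappa)$ in a smaller neighborhood of the reference point. For large $K$, the trajectory stays in $\mathcal C\times\mathcal O$ up to time $T$, and the three claims follow.

Finally, $\ell$ is $1$-Lipschitz, $\ell(\gamma)\le1+|\gamma|$, and a sample with positive robust margin has robust loss less than $1$. These facts give the bound on $R$. ∎

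## H Proof of Theorem 6

There are finitely many states, and both the set of maximizers and the normal cone have closed graphs. Hence $\mathcal D$ is locally bounded, has a closed graph, and has convex values. Its values are nonempty by Clarke's optimality condition, because the Clarke subdifferential of $L(\theta,\cdot)$ lies in the convex hull of the $g_\Sigma$ with $L_\Sigma=L$.

All these objects are definable in the real exponential field, which is o-minimal [20]. We use three standard facts [19]. Definable families of nonempty sets admit definable selections. A definable set splits into finitely many connected $C^1$ manifolds, called cells, on which given definable maps are $C^1$. A definable subset of a cell with empty relative interior has a closure of smaller dimension. The next lemma follows the method of Pauwels [5].

**Lemma 2.** *The parameter space has a finite partition into cells $\mathcal M$ such that $R|_{\mathcal M}$ is $C^1$ and*
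$$\langle G,v\rangle=d(R|_{\mathcal M})(v)\qquad\text{for all }\theta\in\mathcal M,\ G\in\mathcal D(\theta),\ v\in T_\theta\mathcal M.\tag{10}$$

*Proof.* Property (10) passes to convex hulls, sums and finer partitions. It therefore suffices to treat one sample and $G\in\mathcal D_i$.

Take a cell $\mathcal M$ on which $R$ is $C^1$, and suppose that (10) fails at every point of a nonempty relatively open subset. Select definable witnesses $\delta^*(\theta)$ and $p(\theta)$ of the failure. On a smaller open subset, $\delta^*$ is $C^1$ and the support of $p$ is constant.

For each $\Sigma$ in this support, $R(\theta)=L_\Sigma(\theta,\delta^*(\theta))$ on that subset. Differentiating along $v$ and averaging with weights $p_\Sigma$ gives
$$dR(v)=\Big\langle\sum p_\Sigma G_\Sigma,v\Big\rangle+\langle n,d\delta^*(v)\rangle,\qquad n=\sum p_\Sigma g_\Sigma .$$
By (2), $n\in N_B(\delta^*(\theta))$. The function $\theta'\mapsto\langle n,\delta^*(\theta')\rangle$ is therefore maximal at $\theta$, and the last term vanishes. This contradicts the choice of the witnesses.

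So the set where (10) fails has a closure of smaller dimension. Remove this closure from the cell and apply induction on the dimension to the removed part. ∎

(a) Applying (10) to the open cells gives $\mathcal D=\{\nabla R\}$ almost everywhere.

Let $\theta(s)$ be absolutely continuous. Since $R$ is locally Lipschitz, both $\theta$ and $R\circ\theta$ are differentiable at almost every $s$. All but countably many $s$ are accumulation points of the set of times spent in the cell that contains $\theta(s)$. At times with both properties, $\dot\theta$ is tangent to that cell, and (10) gives $dR/ds=\langle G,\dot\theta\rangle$ for every $G\in\mathcal D(\theta)$. Take $G=-\dot\theta$.

(b) We use the following case of [6, Theorem 3.2]. Let $\mathcal D$ have convex values, and let $\theta_{n+1}=\theta_n-\eta_n(\bar G_n+\chi_n)$ with $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$. Assume that:

1. $\theta_n$ and $\bar G_n$ are bounded, and $\sum\eta_n\chi_n$ converges;
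2. $\operatorname{dist}(\bar G_n,\mathcal D(\bar\theta))\to0$ along every subsequence with $\theta_n\to\bar\theta$;
3. $R$ is continuous, is bounded below, and takes finitely many values on $\{\theta:0\in\mathcal D(\theta)\}$;
4. $R$ is nonincreasing along solutions of $\dot\theta\in-\mathcal D(\theta)$, and is nonconstant along those that start where $0\notin\mathcal D$.

Then $R(\theta_n)$ converges, and every limit point $\bar\theta$ satisfies $0\in\mathcal D(\bar\theta)$.

Take $\bar G_n$ to be the sample average of $\mathbb E\,G^{(t)}$ at step $n$. The $\chi_n$ are then martingale differences, bounded by a locally bounded function of $\theta_n$. The martingale convergence theorem gives condition 1 almost surely.

For condition 2, pass from any subsequence to a further one along which the attack is exact and the state probabilities converge. Theorem 1 and the remark after its proof show that $\bar G_n$ then converges to a point of $\mathcal D(\bar\theta)$.

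For condition 3, refine the partition in Lemma 2 so that $\{\theta:0\in\mathcal D(\theta)\}$ is a union of cells. By (10), $R$ is constant on each of them.

Condition 4 follows from (a), because the closed graph keeps $\mathcal D$ away from zero near any point where $0\notin\mathcal D$. ∎
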